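# Beyond Point Sets: Tighter POMDP Value Bounds with a Logarithmic Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

Solvers for partially observable Markov decision processes (POMDPs) certify their policies with upper bounds on the optimal value. Krale et al. gave bounds that are never worse than the fast informed bound, without guaranteeing any amount of improvement. We introduce the *decoy informed bound*, which is computed by linear programming and is at least as tight as all of their bounds on every POMDP. If the hidden state is static and the rewards satisfy a regularity condition, it closes an inverse-logarithmic fraction of the gap left by their tighter informed bound. This order is optimal unless P = NP. On a simple search problem with $n$ states, our bound takes polynomial time, while every point set bound needs $2^{\Omega(n)}$ beliefs to match it.

## 1 Introduction

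POMDPs model sequential decisions in which the state is hidden from the agent. Evaluating a policy gives a lower bound on the optimal value. Certifying that policy also takes an upper bound, which must account for every other policy.

The usual approach grants the agent extra information. The *fast informed bound* (FIB) [15] reveals the state one step late. Krale, Koops, Junges, Simão and Jansen [17] extend the delay to two steps in their *tighter informed bound* (TIB), and add an entropy-based variant (ETIB) and an optimized variant (OTIB). Their main result is
$$Q_{\rm POMDP}\le Q_{\rm OTIB}\le Q_{\rm TIB},\,Q_{\rm ETIB}\le Q_{\rm FIB}.\tag{1}$$
These bounds interpolate between finitely many beliefs, as do the solvers HSVI [24] and SARSOP [18]. Krale et al. report small gains when all uncertainty lies in the initial state. We show that interpolation itself can be the obstacle.

Our *decoy informed bound* (DIB) shows the agent the true state in a short lineup of decoys. It then redistributes the rewards among the lineups, so that exploiting a lineup becomes costly while ordinary policies keep their value. The best redistribution solves a linear program (LP).

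**Contributions.** We strengthen (1) in three ways.

1. On every POMDP, $Q_{\rm POMDP}\le Q_{\rm DIB}\le Q_{\rm OTIB}$.
2. On regular POMDPs with a static hidden state, DIB closes an $\Omega(1/\log(n/\epsilon))$ fraction of the gap between TIB and the optimal value, up to a precision $\epsilon$. Unless P = NP, neither the logarithm nor regularity can be dropped.
3. DIB can be exponentially more efficient than every point set bound, whichever beliefs and weights that bound uses.

## 2 Problem Setting

**POMDPs.** A POMDP has finite sets of states $\mathcal S$, actions $\mathcal A$ and observations $\mathcal O$, transitions $T(s'\mid s,a)$, observation probabilities $O(o\mid a,s')$, rewards $R(s,a)$, a discount $\gamma\in(0,1)$ and an initial belief $b_0$. We scale rewards to $[0,1]$ and write $n=|\mathcal S|$ and $\Gamma=1/(1-\gamma)$. Policies may be randomized and history dependent.

**Beliefs.** The unit belief on $s$ is $\mathbf b_s$. Taking $a$ in belief $b$ gives expected reward $R(b,a)$ and, with probability $\Pr(o\mid b,a)$, the posterior $\mathbf b_{b,a,o}$. Posteriors of unit beliefs are *one-step beliefs*, written $\mathbf b_{s,a,o}$. The set $\mathcal B_1$ consists of these and $b_0$.

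**$Q$-values.** The optimal function $Q_{\rm POMDP}$ is convex in $b$ and is the fixed point of
$$H_{\rm POMDP}Q(b,a)=R(b,a)+\gamma\sum_o\Pr(o\mid b,a)\max_{a'}Q(\mathbf b_{b,a,o},a').$$
For any $Q_X$ we write $V_X(b)=\max_aQ_X(b,a)$.

**Static POMDPs.** A POMDP is *static* if $T(s\mid s,a)=1$ for all $s,a$. Examples are Bayesian bandits and diagnosis problems with finitely many hypotheses. An agent that knows the state earns $V_{\rm full}(b)=\Gamma\sum_sb(s)\max_aR(s,a)$. The loss and the worst-case loss of an action are
$$g(s,a)=\max_{a'}R(s,a')-R(s,a),\qquad v_a=\max_sg(s,a).$$
For an integer $q\ge1$ and $\rho\ge1$, a static POMDP is *$(q,\rho)$-regular* if each state $s$ has a set $F(s)$ of at most $q$ actions such that $g(s,a)\ge v_a/\rho$ for all $a\notin F(s)$.

Every static POMDP is $(|\mathcal A|,1)$-regular. If each state has a best action that beats all others by $1/\rho$, it is $(1,\rho)$-regular. Regularity places no condition on the observations.

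**Problem statement.** Find an efficiently computable upper bound that dominates (1) and comes with a guarantee on how much of the gap it closes.

## 3 Prior Methods

We use the following running example.

**Example (Needle).** A needle lies in one of $n$ boxes, chosen uniformly, and never moves. Action $a$ opens box $a$. The agent observes whether the needle is there and earns 1 if it is. We set $\gamma=1-1/n$, so $V_{\rm full}=n$. This POMDP is $(1,1)$-regular. Searching the boxes in turn is optimal, with value $n(1-\gamma^n)\approx0.632n$.

### 3.1 Informed Bounds

FIB and TIB are the fixed points of
$$H_{\rm FIB}Q(b,a)=R(b,a)+\gamma\sum_o\max_{a'}\sum_{s'}\Pr(s',o\mid b,a)\,Q(\mathbf b_{s'},a'),$$
$$H_{\rm TIB}Q(b,a)=R(b,a)+\gamma\sum_o\max_{a'}\sum_{s}b(s)\Pr(o\mid s,a)\,Q(\mathbf b_{s,a,o},a').$$
In a static POMDP the two operators coincide. Their fixed point agrees on unit beliefs with $Q_{\rm MDP}(b,a)=R(b,a)+\gamma V_{\rm full}(b)$, which is linear in $b$. Hence, for static POMDPs,
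$$Q_{\rm TIB}=Q_{\rm FIB}=H_{\rm POMDP}Q_{\rm MDP}.\tag{2}$$

### 3.2 Point Set Bounds

A *point set* is a finite set $\mathcal B$ of beliefs whose convex hull contains every posterior. Let $\mathcal W_{b,a,o}$ be the set of weights $w\ge0$ on $\mathcal B$ with $\sum_{b'}w(b')b'=\mathbf b_{b,a,o}$. Optimizing the weights gives the fixed point $Q_{\mathcal B}$ of
$$H_{\mathcal B}Q(b,a)=R(b,a)+\gamma\sum_o\Pr(o\mid b,a)\max_{a'}\min_{w\in\mathcal W_{b,a,o}}\sum_{b'\in\mathcal B}w(b')Q(b',a').\tag{3}$$
OTIB is the case $\mathcal B=\mathcal B_1$. Krale et al. prove that $Q_{\rm OTIB}$ is convex in $b$ [17, Appendix B]. By Jensen's inequality,
$$H_{\rm POMDP}Q_{\rm OTIB}\le Q_{\rm OTIB}.\tag{4}$$

## 4 Introducing Decoys

### 4.1 The Lineup Process

Fix a lineup size $k\ge2$. Draw a starting lineup $\sigma\in\mathcal S^k$ and an index $i\in\{1,\dots,k\}$ uniformly and independently. The current lineup $\tau$ starts at $\sigma$. Its entry $\tau_i$ is the true state, and the other entries are decoys. **The agent sees $\sigma$, $\tau$ and all observations, but not $i$.**

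Let $c$ be a real-valued reward table. When the agent takes action $a$:

1. it earns $c(\sigma,i,\tau_i,a)$, which it does not observe;
2. it observes $o\sim\Pr(\cdot\mid\tau_i,a)$;
3. each $\tau_j$ is replaced by an independent sample from $\mathbf b_{\tau_j,a,o}$, or stays put if $\Pr(o\mid\tau_j,a)=0$.

The agent's posterior $p$ on the index is updated by $p'_j\propto p_j\Pr(o\mid\tau_j,a)$. Let $Z_c(\sigma,\tau,p)$ be the optimal discounted value.

To obtain a finite MDP, fix a multiple $m$ of $k$. After each update, round $p$ to
$$\tilde p_j=\tfrac1m\big(\lfloor mP_j+\xi\rfloor-\lfloor mP_{j-1}+\xi\rfloor\big),$$
where $P_j=p_1+\dots+p_j$ and $\xi$ is uniform on $[0,1)$. This rounding is unbiased and changes each coordinate by at most $1/m$. Let $Z^m_c$ be the optimal value of the resulting MDP, and put
$$W_c=n^{-k}\sum_\sigma Z^m_c(\sigma,\sigma,\text{uniform}).$$

### 4.2 Decoy Informed Bound (DIB)

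We divide the reward between the lineup process and OTIB. Fix weights that attain the minima in (3) at $Q_{\rm OTIB}$. For $f:\mathcal S\times\mathcal A\to\mathbb R$, let $Q^w_f$ be the fixed point of (3) with these fixed weights and with $f$ in place of $R$. Write $V_f^w=\max_aQ_f^w(\cdot,a)$. Then $Q^w_R=Q_{\rm OTIB}$ and $Q^w_0=0$.

**Definition 1.** A pair $(c,f)$ is a *split* for the belief $b$ if
$$\mathbb E_{\sigma,i}\big[c(\sigma,i,s,a)\mid\sigma_i=s_0\big]=n\,b(s_0)f(s,a)\qquad\text{for all }s_0,s,a.\tag{5}$$

**Definition 2.** Let $U(b)$ be the minimum of $W_c+V^w_{R-f}(b)$ over all splits for $b$. DIB adds two steps of lookahead:
$$Q_U(b,a)=R(b,a)+\gamma\sum_o\Pr(o\mid b,a)\,U(\mathbf b_{b,a,o}),\qquad Q_{\rm DIB}=H_{\rm POMDP}Q_U.$$

**Theorem 1.** *For every POMDP, belief $b$ and action $a$:*

1. ***Soundness:*** $Q_{\rm DIB}(b,a)\ge Q_{\rm POMDP}(b,a)$.
2. ***Tightness:*** $Q_{\rm DIB}(b,a)\le Q_{\rm OTIB}(b,a)$.
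3. ***Tractability:*** *For fixed $k$ and rational input, $Q_{\rm DIB}(b,a)$ can be computed exactly in deterministic time polynomial in the input length, $\Gamma$ and $m$.*

All proofs are in Appendix A. Soundness holds because, by (5), a policy that ignores the lineup earns exactly its value for the reward $f$. The zero split recovers OTIB.

**Running example.** In Needle, a lineup narrows the search to $k$ boxes. However, the split can charge $\Theta(n/k)$ for opening a decoy's box. A policy that ignores the lineup rarely opens such a box, so it pays only a constant per step on average. An agent that sees the lineup must risk the charge to learn which entry is true.

**Complexity analysis.** Each $U(b)$ is one LP. It combines an MDP on $\mathcal B_1$ with an MDP on at most $n^{2k}(m+1)^{k-1}$ states. For static POMDPs, $n^{2k}$ drops to $n^k$.

## 5 Theoretical Evaluation

We address three questions.

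- **(Q1) Guaranteed tightness.** How much of the gap does DIB close?
- **(Q2) Comparison with point sets.** Could more beliefs or longer delays do the same?
- **(Q3) Optimality.** Could another efficient bound have a better guarantee?

### 5.1 Guaranteed Tightness

**DIB closes an inverse-logarithmic fraction of the gap.**

**Theorem 2.** *Consider a static $(q,\rho)$-regular POMDP and $\epsilon\in(0,1)$. Let $k\ge2q^2+1$ and $m\ge4|\mathcal A|k^2\Gamma/\epsilon$. For all $b$ and $a$,*
$$Q_{\rm TIB}(b,a)-Q_{\rm DIB}(b,a)\ \ge\ \frac{Q_{\rm TIB}(b,a)-Q_{\rm POMDP}(b,a)}{\kappa}-\epsilon\Gamma,$$
*where $\kappa=400(2q^2+1)^2(4q+5)\,\rho\ln(5n/\epsilon)$.*

Since $\Gamma$ is the range of the values, $\epsilon$ is a relative precision. For fixed $q$ and $\rho$, the factor $\kappa$ is independent of the belief, the discount, the noise, and the numbers of actions and observations. For $q=1$, two decoys suffice.

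The proof has two parts. Duality produces one action budget per state, such that any $k$ states have a common policy that respects their budgets. We then turn these local policies into a single policy for all $n$ states, losing only the factor $\kappa$.

### 5.2 Comparison with Point Sets

**Point set bounds need exponentially many beliefs to match DIB.**

**Theorem 3.** *Consider Needle with $n\ge8$.*

1. *If $k\ge2$ and $m\ge kn^3$, then $V_{\rm DIB}(b_0)\le\frac34n+3$.*
2. *For every point set $\mathcal B$ and integer $j\ge0$,*
$$V_{\mathcal B}(b_0)\ge n-j(\log_2|\mathcal B|+2)-n/2^j.$$

Taking $j=\lceil\log_2n\rceil$ shows that OTIB, and every other point set of polynomial size, gives $n-O(\log^2n)$. This is almost the trivial bound $n$. Taking $j=3$ shows that matching DIB requires $|\mathcal B|\ge2^{n/24-3}$.

The same limit applies to solvers that start from FIB and alternate interpolation with Bellman backups. If $\mathcal B$ contains the unit beliefs and all beliefs ever backed up, these operations keep every stored value at least $V_{\mathcal B}$. Longer delays help little, since revealing the state after $d$ steps gives a value of at least $n-d$.

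**DIB also subsumes decompositions into small groups of states.**

**Proposition 4.** *Suppose every one-step belief is a unit belief. If $b=\sum_j\lambda_jb^j$ is a convex combination of beliefs supported on at most $k$ states each, then*
$$U(b)\le\sum_j\lambda_jV_{\rm POMDP}(b^j)+k^2\Gamma^2/m.$$

The assumption covers models with a fixed hidden type and a changing public state.

### 5.3 Optimality

A *$\kappa$-certifier* is an algorithm that runs in time polynomial in the input length $L$, $\Gamma$ and $1/\epsilon$, and returns a number $u$ with
$$V_{\rm POMDP}(b_0)\le u\le(1-1/\kappa)V_{\rm TIB}(b_0)+V_{\rm POMDP}(b_0)/\kappa+\epsilon\Gamma.$$
For fixed $q$ and $\rho$, Theorems 1 and 2 make DIB an $O(\log(n/\epsilon))$-certifier.

**Theorem 5.** *Unless P = NP:*

1. *For some constant $\alpha>0$, static $(1,1)$-regular POMDPs have no $\alpha\ln(n/\epsilon)$-certifier.*
2. *General static POMDPs have no $\mathrm{polylog}(L/\epsilon)$-certifier.*

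## 6 Related Work

Besides [17], the closest work is by Ganzfried [13], who studies finite-horizon POMDPs with persistent hidden types. He combines pairwise losses through a packing LP and proves that, when optimal actions are unique, pairs detect every strict overestimate by QMDP. Theorem 2 instead bounds how much of an overestimate is removed. His packing LP decomposes a belief into singletons and pairs, so Proposition 4 covers its discounted analogue. On Needle, such a decomposition certifies a loss of at most $1/2$. He also gives refinements that impose a common action on all types, with which we make no pointwise comparison. Other alternatives to point sets include quadratic bounds [25] and moment hierarchies [27].

DIB builds on several known ideas. Zhang and Liu [26] reveal a region that contains the state. Charging for extra information is the principle of information relaxation [4]. Splitting the reward is cost partitioning [16], and subproblems on small groups of scenarios appear in stochastic programming [3, 22]. Rounding to a grid follows Lovejoy [19], and the decoys move by the optimal proposal of particle filtering [10].

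Logarithmic approximations are known for *policies* in optimal decision tree problems [14], and noise-dependent ones for active hypothesis testing [12]. Our proofs use a standard Hellinger supermartingale (see [11]) and an entropy argument in the style of [21]. Lemma 7 is a relative of the classical adversary method [1]. The halving in Theorem 3 resembles size–width arguments [2], and Theorem 5(1) adapts the set cover reduction for decision trees [6].

## 7 Conclusion

DIB dominates TIB, ETIB and OTIB on all POMDPs, and can be exponentially more efficient than any point set bound. On regular static POMDPs, its guarantee has the best possible order.

Our results are theoretical: the LPs are large, the constants are not optimized, and we report no experiments. For general dynamics we guarantee no fixed fraction of the gap. Finding dynamic classes that admit such a guarantee is a natural next step.

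## A Proofs

### A.1 Auxiliary Lemmas

**Rounding.** Let $\|c_\sigma\|$ be the maximum of $|c(\sigma,i,\tau_i,a)|$ over $i$, $a$ and all lineups $\tau$ reachable from $\sigma$ under some sequence of actions and observations. Put $\delta=k\Gamma^2/m$.

**Lemma 6.** *At grid points with $\tau$ reachable from $\sigma$, we have $Z_c\le Z^m_c\le Z_c+\delta\|c_\sigma\|$.*

*Proof.* As a function of $p$, $Z_c$ is a supremum of linear functions with coefficients of absolute value at most $\Gamma\|c_\sigma\|$. Rounding is unbiased and moves $p$ by at most $k/m$ in $\ell_1$. It therefore raises the expectation of $Z_c$ by an amount in $[0,k\Gamma\|c_\sigma\|/m]$. So the Bellman operator of the rounded MDP raises $Z_c$ by an amount in the same interval. Iterating this monotone $\gamma$-contraction gives the claim. ∎

**Overlap.** In a static POMDP, let $x^\pi_s(a)$ be the expected discounted number of times that policy $\pi$ plays $a$ in state $s$. Define
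$$d_a(s,t)=1-\gamma\sum_o\sqrt{O(o\mid a,s)\,O(o\mid a,t)}.$$
For $y\in\mathbb R^{\mathcal A}$, write $y\cdot d(s,t)=\sum_ay(a)d_a(s,t)$.

**Lemma 7.** *For every policy $\pi$, nonempty $J\subseteq\mathcal S$ and state $t$,*
$$\sum_a\Big(\min_{s\in J}x^\pi_s(a)\Big)\sum_{s\in J}d_a(s,t)\ \ge\ \frac1{4|J|}.$$

*Proof.* For a history $h$, let $L_s(h)$ be the product of its observation probabilities in state $s$. Let $\omega(h,a)$ be $\gamma^{|h|}$ times the probability that $\pi$, when fed the observations of $h$, chooses the actions of $h$ and then $a$. Then
$$x^\pi_s(a)=\sum_h\omega(h,a)L_s(h),\qquad\sum_a\omega(\emptyset,a)=1,\qquad\sum_{a'}\omega(hao,a')=\gamma\,\omega(h,a).$$
Put $\phi(h)=(\sum_{s\in J}1/L_s(h))^{-1}$, read as 0 if some $L_s(h)=0$. Then $\phi\le L_s$ for all $s\in J$, and telescoping gives
$$\frac1{|J|}=\sum_{h,a}\omega(h,a)\Big(\phi(h)-\gamma\sum_o\phi(hao)\Big).\tag{6}$$

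If $\phi(h)=0$, the bracket vanishes. Otherwise $\phi(hao)/\phi(h)$ is the harmonic mean $\mathrm{HM}$ of the numbers $O(o\mid a,s)$, $s\in J$, with weights $\phi(h)/L_s(h)$. The corresponding arithmetic means $\mathrm{AM}$ sum to 1 over $o$. If $l$ and $u$ are the smallest and largest of these numbers, then
$$\mathrm{AM}-\mathrm{HM}\le(\sqrt u-\sqrt l)^2\le2\sum_{s\in J}\Big(\sqrt{O(o\mid a,s)}-\sqrt{O(o\mid a,t)}\Big)^2.$$
The first inequality [23] is trivial for $l=0$. For $l>0$ it follows from $\mathrm{AM}+lu/\mathrm{HM}\le l+u$ and $\mathrm{HM}+lu/\mathrm{HM}\ge2\sqrt{lu}$.

Summing over $o$ shows that the bracket in (6) is at most $4\phi(h)\sum_{s\in J}d_a(s,t)$. Finally, $\sum_h\omega(h,a)\phi(h)\le\min_{s\in J}x_s^\pi(a)$. ∎

### A.2 Soundness, Tightness and Tractability

*Proof of Theorem 1.* **Soundness.** Let $J^\pi_f(b)$ be the value of a policy $\pi$ for the reward $f$. Run $\pi$ in the lineup process, ignoring the lineup. Given $(\sigma,i)$, the true states, actions and observations have the same law as in the original POMDP started at $\sigma_i$. By (5), the expected return is
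$$\sum_{s_0}\tfrac1n\,n\,b(s_0)J^\pi_f(\mathbf b_{s_0})=J^\pi_f(b).$$
Lemma 6 then gives $J^\pi_f(b)\le W_c$.

The optimal $Q$-function for the reward $R-f$ is convex, so the fixed-weight operator can only raise it. Iterating that monotone contraction gives $J^\pi_{R-f}(b)\le V^w_{R-f}(b)$. Adding the two inequalities yields $U\ge V_{\rm POMDP}$. Both lookahead steps preserve soundness.

**Tightness.** The zero split gives $U\le V_{\rm OTIB}$. Applying (4) twice gives $Q_U\le Q_{\rm OTIB}$ and then $Q_{\rm DIB}\le Q_{\rm OTIB}$.

**Tractability.** We first compute $Q_{\rm OTIB}$ on $\mathcal B_1$. Every choice of vertices of the weight polytopes has a fixed point that solves a linear system of polynomial bit size. One such choice gives $Q_{\rm OTIB}$. Hence there is a polynomial $P$ in the input length such that any of these fixed points within $2^{-P}$ of $Q_{\rm OTIB}$ equals it.

After $j$ iterations of (3) from zero, the greedy vertex weights have a fixed point within $2\gamma^j\Gamma^2$ of $Q_{\rm OTIB}$. So $O(\Gamma(P+\log\Gamma))$ iterations and one LP suffice. Minimizing weights at any other belief take polynomially many further LPs.

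Both $Z^m_c$ and $Q^w_{R-f}$ are the least solutions of their Bellman inequalities. With auxiliary variables for the maxima, these inequalities are jointly linear in the values, $c$ and $f$. Together with (5), they form an LP of polynomial size for $U(b)$. It is feasible and bounded below, so the minimum is attained. The lookahead needs at most $|\mathcal A||\mathcal O|^2$ such LPs. ∎

### A.3 From Local Policies to a Global Policy

**Lemma 8.** *Consider a static $(q,\rho)$-regular POMDP and put $k_0=2q^2+1$. Let $x_s\in\mathbb R_{\ge0}^{\mathcal A}$ for $s\in\mathcal S$. Suppose that every set $J$ of at most $k_0$ states has a policy $\pi$ with $x^\pi_s\le x_s$ for all $s\in J$. Then, for all $b$ and $\epsilon\in(0,1)$, with $\kappa$ as in Theorem 2,*
$$V_{\rm full}(b)-V_{\rm POMDP}(b)\le\kappa D+\epsilon\Gamma,\qquad D=\sum_{s,a}b(s)g(s,a)x_s(a).$$

*Proof.* If some $v_a=0$, the left side is zero, so assume all $v_a>0$. Put
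$$K=400k_0^2,\qquad\Lambda=\ln(5n/\epsilon),\qquad r_s=\sum_{a\notin F(s)}v_ax_s(a),\qquad\bar r=\sum_sb(s)r_s\le\rho D.$$
We view discounting as termination with probability $1-\gamma$ after each play. Let $s^*\sim b$ be the hidden state. It suffices to construct policies whose expected total loss approaches the stated bound.

We use Ville's inequality [9]: a nonnegative supermartingale started at $x$ ever reaches $y$ with probability at most $x/y$. Integrating it shows that a $[0,1]$-valued martingale $X$ satisfies $\mathbb E\sup X^2\le2X_0$.

**Step 1: the policy.** Fix $\eta\in(0,1)$. In each *round*, the policy selects an action $a$, adds $\eta$ to a counter $N(a)$ that starts at 0, and plays $a$ with probability $\eta$. Let $\beta$ be the current posterior and $L_s$ the current likelihood of $s$. The plausible states are
$$\mathcal V=\Big\{t:\ \sqrt{L_s}\,e^{N\cdot d(s,t)}<e^{\Lambda}\sqrt{L_t}\ \text{ for all }s\Big\}.$$
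Multiplying the inequalities for $(s,t)$ and $(t,s)$ gives
$$N\cdot d(s,t)\le\Lambda\qquad\text{for all }s,t\in\mathcal V.\tag{7}$$
Let $\ell$ be the smallest number with $\beta\{s:r_s\le\ell\}\ge1/2$. With $s,s'$ drawn independently from $\beta$, define
$$\hat x_s(a)=\min\{x_s(a),\ell/v_a\},\qquad z(a)=\mathbb E\min\{\hat x_s(a),\hat x_{s'}(a)\},\qquad\bar d(a)=\mathbb E\,d_a(s,s').$$
If $\beta(\mathcal V)<3/4$, the policy *gives up* and plays arbitrarily from then on. Otherwise it selects an action that satisfies one of three rules:

- **(R1)** $v_a\le K\ell\,\bar d(a)$;
- **(R2)** $N(a)<K\Lambda\,z(a)$;
- **(R3)** $N(a)<K\Lambda\min_{u\in\mathcal V}x_u(a)$.

**Step 2: some rule always applies.** Suppose that $\beta(\mathcal V)\ge3/4$ and that every action fails all three rules. Let $\mu$ be $\beta$ conditioned on $\{s\in\mathcal V:r_s\le\ell\}$. This set has mass at least $1/4$, so $\mu\le4\beta$.

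Let $C$ be the set of actions with $\mu\{s:a\in F(s)\}>1/(2q)$. These probabilities sum to at most $q$ over all actions, so $|C|<2q^2$. For $a\in C$, choose $u_a\in\mathcal V$ minimizing $x_u(a)$.

Draw $s,s',t$ independently from $\mu$, and put $y=\min\{\hat x_s,\hat x_{s'}\}$. Let $E$ be the event $F(s)\cap F(s')\subseteq C$. It fails with probability at most
$$\sum_{a\notin C}\mu\{s:a\in F(s)\}^2\le\tfrac12.$$
On $E$, each $a\notin C$ lies outside $F(s)$ or outside $F(s')$. Hence $\min\{x_s(a),x_{s'}(a)\}\le\ell/v_a$, and this minimum equals $y(a)$.

The set $J=\{s,s'\}\cup\{u_a:a\in C\}$ has at most $k_0$ states. Applying Lemma 7 to its policy gives
$$\frac{\mathbf 1_E}{4k_0}\le\sum_{j\in J}\sum_{a\in C}x_{u_a}(a)d_a(j,t)+y\cdot d(s,t)+y\cdot d(s',t)+\sum_{a\in C}y\cdot d(u_a,t).$$
We bound the expectations of the four terms.

- Since (R3) fails, $x_{u_a}(a)\le N(a)/(K\Lambda)$. By (7), the first term is at most $k_0/K$.
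- We have $y\le\hat x_{s'}$, which is independent of $(s,t)$, and $\sum_av_a\hat x_{s'}(a)\le(q+1)\ell$. Since (R1) fails, the second term has expectation at most $16\sum_a\mathbb E[\hat x_{s'}(a)]\,\bar d(a)\le16(q+1)/K$. If $\ell=0$, the term is zero. The third term is symmetric.
- Since (R2) fails, $\mathbb Ey\le16z\le16N/(K\Lambda)$. Moreover, $y$ is independent of $t$. By (7), the fourth term has expectation at most $16k_0/K$.

As $q+1\le k_0$, we obtain $1/(8k_0)\le49k_0/K=49/(400k_0)$, a contradiction.

**Step 3: failure is rare.** Given $s^*=t$, consider $\sqrt{L_s/L_t}\,e^{N\cdot d(s,t)}$, set to zero upon termination. A round that selects $a$ multiplies it in expectation by
$$e^{\eta d_a(s,t)}\big(1-\eta d_a(s,t)\big)\le1.$$
By Ville's inequality and a union bound, $s^*$ leaves $\mathcal V$ before termination with probability at most $ne^{-\Lambda}=\epsilon/5$.

When the policy gives up, $s^*\notin\mathcal V$ has conditional probability above $1/4$. So the policy gives up with probability at most $4\epsilon/5$. The expected loss after either event is therefore at most $\epsilon\Gamma$.

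**Step 4: the loss before failure.** Assign each round to one rule that it satisfies. A round that selects $a$ has expected loss $\eta g(s^*,a)\le\eta v_a$. For $\lambda\ge0$, let $\nu_\lambda$ be the first round with $\ell>\lambda$. In that round, $r_{s^*}>\lambda$ has posterior probability above $1/2$. Hence
$$\int_0^\infty\Pr(\nu_\lambda<\infty)\,d\lambda\le2\int_0^\infty\Pr(r_{s^*}>\lambda)\,d\lambda=2\bar r.\tag{8}$$

*Rule (R1).* Write $O_s=O(\cdot\mid a,s)$ and $\bar O=\mathbb E_\beta O_s$. The mutual information $I$ between $s^*$ and the observation satisfies
$$I=\mathbb E_\beta\,\mathrm{KL}(O_s\|\bar O)\ge\mathbb E_\beta\big\|\sqrt{O_s}-\sqrt{\bar O}\big\|_2^2\ge1-\big\|\mathbb E_\beta\sqrt{O_s}\big\|_2^2.$$
Thus $\bar d(a)\le1-\gamma+\gamma I$. Consider the potential $1+\mathrm{Ent}(\beta)$, set to zero upon termination. It is at most $1+\ln n\le\Lambda$, and every round that selects $a$ lowers it by at least $\eta\bar d(a)$ in expectation. So, from round $\nu_\lambda$ on, the conditional expectation of $\sum\eta\bar d(a)$ is at most $\Lambda$. By (8), the loss from (R1) is at most
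$$K\,\mathbb E\sum_{\rm rounds}\eta\,\ell\,\bar d(a)=K\int_0^\infty\mathbb E\sum_{\rm rounds}\eta\,\bar d(a)\mathbf 1[\ell>\lambda]\,d\lambda\le2K\Lambda\bar r.$$

*Rule (R2).* This rule adds at most $K\Lambda\sup z(a)+\eta$ to $N(a)$, where the supremum is over rounds. With $B_{a,\lambda}=\{s:v_ax_s(a)>\lambda\}$, we have
$$v_az(a)=\int_0^\ell\beta(B_{a,\lambda})^2\,d\lambda.$$
Each $\beta(B_{a,\lambda})$ is a $[0,1]$-valued martingale. Starting it at $\nu_\lambda$ gives
$$\sum_av_a\,\mathbb E\sup z(a)\le2\sum_a\int_0^\infty\Pr(\nu_\lambda<\infty,\ s^*\in B_{a,\lambda})\,d\lambda\le2(\bar r+2q\bar r).$$
In the last step, actions outside $F(s^*)$ contribute at most $\bar r$, and actions in $F(s^*)$ contribute at most $2q\bar r$ by (8). The loss from (R2) is thus at most $(4q+2)K\Lambda\bar r+\eta|\mathcal A|$.

*Rule (R3).* While $s^*\in\mathcal V$, this rule adds at most $K\Lambda x_{s^*}(a)+\eta$ to $N(a)$. Its expected loss is at most $K\Lambda D+\eta|\mathcal A|$.

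The total expected loss is at most $(4q+5)K\Lambda\rho D+2\eta|\mathcal A|+\epsilon\Gamma$. Letting $\eta\to0$ proves the lemma. ∎

### A.4 Guaranteed Tightness

*Proof of Theorem 2.* Use only splits with $f=R$, so that $V^w_{R-f}=0$. The lineup never changes, so only the entries $c_\sigma(i,a)=c(\sigma,i,\sigma_i,a)$ matter. Set the other entries to $nb(\sigma_i)R(s,a)$. Condition (5) becomes
$$\mathbb E[c_\sigma(i,a)\mid\sigma_i=s]=nb(s)R(s,a).\tag{9}$$

Let $X_\sigma$ be the set of arrays $(x^\pi_{\sigma_i}(a))_{i,a}$ over all policies. It is convex and compact, being a continuous linear image of the set of weights $\omega$ from Lemma 7. Let $X^+_\sigma$ be its closed $\ell_1$-neighborhood of radius $k\delta$. By Lemma 6,
$$U(b)\le\inf_{c\text{ satisfying (9)}}\ \max_{y\in\prod_\sigma X^+_\sigma}\ \mathbb E_{\sigma,i}\sum_ac_\sigma(i,a)y_\sigma(i,a).$$
The objective is bilinear, both domains are convex, and the domain of $y$ is compact. The minimax theorem [20] therefore gives a single $y$ whose objective is at least $U(b)$ for every $c$ satisfying (9).

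If $\sigma_i=\sigma'_{i'}$, then (9) allows any amount to be transferred between $c_\sigma(i,a)$ and $c_{\sigma'}(i',a)$. Since the objective is bounded below, $y_\sigma(i,\cdot)$ depends only on $s=\sigma_i$. Call it $y_s$. Then
$$U(b)\le\sum_{s,a}b(s)R(s,a)y_s(a).$$

Put $x_s(a)=y_s(a)+k\delta$. Every set of at most $k_0$ states is contained in some lineup, so $x$ satisfies the hypothesis of Lemma 8. Also $\sum_ay_s(a)\le\Gamma+k\delta$. Substituting $R(s,a)=\max_{a'}R(s,a')-g(s,a)$ gives
$$U(b)\le V_{\rm full}(b)-D+2|\mathcal A|k\delta\le V_{\rm full}(b)-D+\epsilon\Gamma/2.$$
By Lemma 8 and $\kappa\ge2$,
$$U\le(1-1/\kappa)V_{\rm full}+V_{\rm POMDP}/\kappa+\epsilon\Gamma.$$
Therefore $Q_U\le(1-1/\kappa)Q_{\rm MDP}+Q_{\rm POMDP}/\kappa+\epsilon\Gamma$. The operator $H_{\rm POMDP}$ is monotone and convex in $Q$, and it scales additive constants by $\gamma$. Applying it and using (2) proves the theorem. ∎

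### A.5 Comparison with Point Sets

*Proof of Theorem 3(1).* Let $b$ be uniform on a set of $n'\ge n-2$ boxes. Put
$$e(s,t,a)=\tfrac12\big(\mathbf 1[a\ne s]+n\,\mathbf 1[a=t\ne s]\big),\qquad c_\sigma(i,a)=nb(\sigma_i)\Big(1-\frac1{k-1}\sum_{j\ne i}e(\sigma_i,\sigma_j,a)\Big).$$
The mean of $e(s,t,a)$ over uniform $t$ is $\mathbf 1[a\ne s]$, so (9) holds. Also $\|c_\sigma\|\le n$, so the rounding error is at most $kn^3/m\le1$.

Fix a policy and boxes $s\ne t$. With shared randomness, the runs in states $s$ and $t$ agree up to the first time $\nu\le\infty$ at which one of these boxes is opened. The discounted cost $e(s,t,\cdot)$ in state $s$ plus the discounted cost $e(t,s,\cdot)$ in state $t$ is thus at least
$$n(1-\gamma^\nu)+\tfrac n2\gamma^\nu\ge\tfrac n2.$$
So the two orders of the pair cost at least $n/4$ on average. Two given lineup entries are distinct members of the support of $b$ with probability $n'(n'-1)/n^2$. Hence
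$$U(b)\le n-\frac n{n'}\cdot\frac{n'(n'-1)}{n^2}\cdot\frac n4+1\le n-\frac{n-7}4.$$

At every other belief, $U\le V_{\rm OTIB}\le n$. From $b_0$, both lookahead actions miss with probability at least $1-2/n$, and the posterior then has the form above. Since $\gamma^2(1-2/n)\ge1-4/n$,
$$V_{\rm DIB}(b_0)\le n-\Big(1-\frac4n\Big)\frac{n-7}4\le\frac34n+3.\qquad∎$$

*Proof of Theorem 3(2).* Fix weights that attain the minima in (3) at $Q_{\mathcal B}$. Then $Q_{\mathcal B}$ is the optimal value of the following process. At $(b,a)$, the agent earns $R(b,a)$, sees $b$ and $o$, and chooses $a'$. The next belief $b'\in\mathcal B$ is then drawn from the weights. In this process supports only shrink, and a missed box leaves the support. After a hit, the agent can earn 1 forever.

Suppose the agent knows a set $Y$ that contains the current support. Call a belief in $\mathcal B$ *large* if its support lies in $Y$ and has more than $|Y|/2$ elements. For any nonempty family of large beliefs, some box lies in more than half of their supports. Greedily choosing $\lfloor\log_2|\mathcal B|\rfloor+1$ boxes therefore meets every large support.

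The agent opens these boxes. If all of them miss, the next belief is not large, and the agent sees it after one further step. This halves $|Y|$ within $\log_2|\mathcal B|+2$ steps.

After $j$ such phases, the agent opens all remaining boxes. A hit is certain within $M=j(\log_2|\mathcal B|+2)+n/2^j$ steps, so the return is at least $n\gamma^M\ge n-M$. ∎

*Proof of Proposition 4.* For each $j$, choose a lineup $\sigma^j$ and a distribution $p^j$ on indices under which $\sigma^j_i$ has law $b^j$. Take $f=R$ and
$$c(\sigma,i,s,a)=kn^kR(s,a)\sum_{j:\,\sigma^j=\sigma}\lambda_jp^j_i.$$
This satisfies (5). The current lineup is determined by $\sigma$ and the history, so it gives the agent no further information. The unrounded value is thus at most $\sum_j\lambda_jV_{\rm POMDP}(b^j)$. By Lemma 6, rounding adds at most $\delta n^{-k}\sum_\sigma\|c_\sigma\|\le k\delta$. ∎

### A.6 Optimality

*Proof of Theorem 5.* Write $G=V_{\rm full}(b_0)-V_{\rm POMDP}(b_0)$. Since $V_{\rm TIB}\le V_{\rm full}$, the output of a certifier satisfies
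$$G/\kappa-\epsilon\Gamma\le V_{\rm full}(b_0)-u\le G.\tag{10}$$
In the lower bounds on $G$ below, it suffices to consider deterministic policies.

**(1)** It is NP-hard to approximate the size $\mathrm{OPT}$ of a minimum set cover on $M$ elements within a factor $\frac12\ln M$ [8]. Create a state $0$ with prior $1/2$, and one state per element with prior $1/(2M)$. Add two uninformative actions: one pays 1 exactly in state $0$, and the other pays 1 exactly in the remaining states. Each set is an action that pays 0 and reports whether the state belongs to it. This POMDP is $(1,1)$-regular. Let $\Gamma=2M^2$.

Testing an optimal cover shows that $G\le\mathrm{OPT}$. Conversely, consider the first $M^2$ actions of a policy in state $0$. Each has discount weight at least $1/2$.

- If they include a cover, the expected loss is at least $\mathrm{OPT}/4$.
- Otherwise, some element produces the same history. Each step loses 1 in state $0$ or in that element, so the expected loss is at least $M/4\ge\mathrm{OPT}/4$.

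With $\epsilon=M^{-3}$ and $M$ large, (10) approximates $\mathrm{OPT}$ within $8\kappa\le40\alpha\ln M$. Taking $\alpha=1/80$ proves the claim.

**(2)** In Red-Blue Set Cover, one chooses sets that cover all blue elements and as few red elements as possible. The optimum $\mathrm{OPT}$ is NP-hard to approximate within any polylogarithmic factor [5, 7]. Instances with $\mathrm{OPT}=0$ are easy to recognize. After padding with red elements, we may assume there are $M$ elements, at most $M$ sets, and $\mathrm{OPT}\ge1$.

Give each element prior $\mu=1/(2M^2)$, and put the rest on a state $0$. Let $\theta=\mu/M$ and $\Gamma=4M^3$. Rewards are one minus the following losses.

- Two uninformative actions guess whether the state is blue. Each loses 1 if wrong and 0 if right.
- Probing a red element loses $\theta$ in every state and reports whether that element is the state.
- Playing a set loses 1 on its red elements, $\theta$ on all blue elements, and 0 elsewhere. It reports whether the state is one of its blue elements.

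For an upper bound, probe the red elements of an optimal cover. If all probes are negative, play its sets. Then guess correctly forever. This gives $G\le\theta\,\mathrm{OPT}+M^2\mu\theta\le2\theta\,\mathrm{OPT}$.

For a lower bound, consider the first $2M^3$ actions of a policy in state $0$. Each has discount weight at least $1/2$.

- If a set is played while one of its red elements is unprobed, the expected loss is at least $\mu/2=M\theta/2$.
- If some blue element remains uncovered, each step has expected loss at least $\mu\theta$. The discounted total is at least $M\theta/2$.
- Otherwise there are at least $\mathrm{OPT}$ probes, with expected loss at least $\theta\,\mathrm{OPT}/4$.

Thus $G\ge\theta\,\mathrm{OPT}/4$. With $\epsilon=M^{-7}$ and $M$ large, (10) approximates $\mathrm{OPT}$ within $16\kappa$, which is polylogarithmic in $M$. ∎
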